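\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}
\title{Byzantine-Robust Online Learning in a Shared Adversarial Environment: The Regret of \\ Robust Aggregation Is $\Theta(\log^3 T)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dong, Wu, Ling and Tian showed that distributed online gradient descent with robust aggregation has linear regret under Byzantine attacks, and that local momentum restores logarithmic regret when all losses come from one fixed distribution. We ask what happens when the honest participants still share a distribution, but an adversary changes it at every step. For smooth and strongly convex losses, we prove that the best dimension-free adversarial regret that can be guaranteed for all robust aggregation rules is $\Theta(\log^3 T)$. The upper bound leaves the server unchanged. Each participant stores the part of its message that the server rejected, and resubmits it after a delay given by a binary tree. The lower bound holds for every algorithm that the participants may run, including nonlinear ones with unlimited memory, and it matches the upper bound in the noise level and the robustness constant. Thus the environment or the attackers alone cost $\log T$, while together they cost $\log^3 T$.
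\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} distributed online learning, participants observe streams of losses and a server merges their local decisions into a global one. Some participants may be Byzantine and send arbitrary messages. The standard defense is a robust aggregation rule, whose error is at most a constant $C$ times the spread of the honest messages. Such a rule needs no memory and no record of who sent what.

Dong, Wu, Ling and Tian \cite{dong} analyzed this protocol for strongly convex losses. In an adversarial environment, they proved that online gradient descent has regret linear in the horizon $T$. For i.i.d.\ losses, they obtained $\mathcal{O}(\log T)$ stochastic regret with local momentum, and argued by an example that the i.i.d.\ assumption is needed.

That assumption has two parts: the distribution is the same \emph{across participants}, and it is the same \emph{across time}. The counter-examples of \cite{dong} never violate the second part, although coping with change over time is the purpose of online learning. We call an environment \emph{shared} if it keeps only the first part. This is the situation, for instance, when an arbitrary stream of requests is routed to the participants at random. We ask: \textit{In a shared but otherwise adversarial environment, what is the smallest adversarial regret that the participants can guarantee through a robust aggregation rule?}

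The two adversaries call for opposite remedies. To weaken the attackers, the participants should average many gradients, so that their messages agree. To follow the environment, they should react to the latest gradient at once. Indeed, momentum with the constant parameters of \cite{dong} has linear regret in a shared environment (Example \ref{ex:momentum}). We show that both needs can be met, and that the optimal regret is
\begin{align}
\Theta\Big(\frac{\xi^2}{\mu}\log T+\frac{C^2\sigma^2}{\mu}\log^3 T\Big). \label{eq:rate}
\end{align}
Here $\mu$ is the strong convexity constant, $\xi$ bounds the gradients at the best decision in hindsight, and $\sigma$ measures the disagreement among the honest participants. Our algorithm works with every robust rule and needs none of $T$, $C$, $\sigma$ and $\xi$. If the environment is not shared, it retains the $\mathcal{O}(C^2\sigma^2T/\mu)$ linear term of \cite{dong}. Our lower bound exhibits one robust rule under which no algorithm of the participants beats \eqref{eq:rate} in high dimension.

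Section \ref{sec:related} reviews earlier work and Section \ref{sec:problem} sets up the problem. Sections \ref{sec:upper} and \ref{sec:lower} present the upper and lower bounds, and Section \ref{sec:conclusions} concludes. The proofs are in the appendices.

\section{Related works}
\label{sec:related}

Without attacks, online gradient descent has $\mathcal{O}(\log T)$ regret for strongly convex losses \cite{hazan}. With Byzantine participants, linear bounds are established in \cite{dong} and, for resource allocation, in \cite{wang}. The sublinear bounds that we know of require a stationary distribution \cite{dong}, replace the honest average by a reweighted loss \cite{sahoo}, or rely on trusted links against attacks on edges \cite{liu}. Table \ref{tab} compares our results with those of \cite{dong}, the closest work.

In stochastic optimization, local momentum is the usual way to reduce the spread of the honest messages \cite{karimireddy,farhadkhani,allouah}. The work of \cite{dorfman} uses batches of dyadic sizes against attackers that switch identities. These results concern a fixed objective. Another line of work lets the server follow each participant over time and filter out suspicious ones, both in stochastic optimization \cite{alistarh} and in online mean estimation \cite{kane}. Such a server is outside the protocol of \cite{dong}, and our lower bound does not apply to it.

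Our algorithm builds on two known devices. One is error feedback, from compressed communication \cite{seide,stich}. The other is the binary tree of partial sums, from differential privacy \cite{dwork,chan} and private online learning \cite{thakurta}. Privacy noise is centered and independent of the losses, whereas aggregation errors may be aligned with future gradients. We absorb them by attaching a proximal term to every edge of the tree.

Lower bounds based on an unfavorable robust rule appear in \cite{shi,ruan} for fixed objectives, and are close in spirit to the statistical query model \cite{kearns}. Our hard environment uses the classical fact that the Hilbert matrix is bounded although its row sums diverge, which also underlies the theory of triangular truncation \cite{kwapien}. To handle nonlinear messages, we derive a dimension-free quantization lemma from the reverse H\"older inequality of Chen, Dafnis and Paouris \cite{cdp}.

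\begin{table}
\caption{Regret with robust aggregation in three environments}
\label{tab}
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
 & i.i.d. & shared & arbitrary\\ \midrule
Gradient descent \cite{dong} & $\Theta(T)$ & $\Theta(T)$ & $\Theta(T)$\\
Momentum \cite{dong} & $\mathcal{O}(\log T)^{1}$ & $\Omega(T)^{2}$ & $\Omega(T)$\\
Theorem \ref{thm:upper} & $\mathcal{O}(\log^3 T)$ & $\mathcal{O}(\log^3 T)$ & $\mathcal{O}(T)$\\
Theorem \ref{thm:lower} (any algorithm) & -- & $\Omega(\log^3 T)$ & --\\ \bottomrule
\end{tabular}

\smallskip
\parbox{0.95\columnwidth}{\footnotesize $^1$Stochastic regret. For strongly convex i.i.d.\ losses with bounded gradient variance, it is within $\mathcal{O}(1)$ of the expected adversarial regret. $^2$With the constant parameters of \cite{dong}; see Example \ref{ex:momentum}.}
\end{table}

\section{Problem Statement}
\label{sec:problem}

A set $\mathcal{N}$ of $n$ participants consists of $h$ honest ones, forming $\mathcal{H}$, and $b<n/2$ Byzantine ones. At step $t$ the server broadcasts $w_t\in\R^d$. Each $j\in\mathcal{H}$ then observes a loss $f_t^j$, every participant sends a message $z_{t+1}^j\in\R^d$, and the server sets
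\begin{align}
w_{t+1}=AGG(z_{t+1}^1,\dots,z_{t+1}^n). \label{eq:server}
\end{align}
A \emph{participant-side algorithm} specifies $w_1$ and, for all $j$ and $t$, a measurable map from $(f_1^j,\dots,f_t^j,w_1,\dots,w_t)$ to the honest message $z_{t+1}^j$. The Byzantine participants see the honest messages and may collude with the environment. With $f_t:=\frac1h\sum_{j\in\mathcal{H}}f_t^j$ and $w^*:=\arg\min_w\sum_{t=1}^Tf_t(w)$, the adversarial regret is
\begin{align*}
R_T:=\sum_{t=1}^T\big(f_t(w_t)-f_t(w^*)\big).
\end{align*}

For vectors $z=(z^j)$ and a set $S\subseteq\mathcal{N}$, let $\bar z_S$ be their mean over $S$. We measure their spread $\zeta_S(z)$ by one of
\begin{align*}
\max_{j\in S}\|z^j-\bar z_S\|\quad\text{or}\quad\Big(\frac1{|S|}\sum_{j\in S}\|z^j-\bar z_S\|^2\Big)^{1/2},
\end{align*}
called the maximal and the quadratic spread. Either choice may be fixed throughout. Both are seminorms and are unchanged by a common shift of the vectors. We omit $S$ when $S=\mathcal{H}$.

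\begin{definition}[Robust aggregation rule]
\label{def:robust}
The rule $AGG$ is $C$-robust if $\|AGG(z)-\bar z_S\|\le C\zeta_S(z)$ for all inputs $z$ and all $S\subseteq\mathcal{N}$ with $|S|=h$.
\end{definition}

The maximal spread gives the robust bounded aggregation rules of \cite{dong}, such as the geometric median and Krum. The quadratic spread gives the rules of \cite{allouah}. Put $C_*:=b/(n-2b)$ in the first case and $C_*:=\sqrt{b/(n-2b)}$ in the second. The standard input with $h$ zeros and $b$ ones shows that every $C$-robust rule has $C\ge\min\{C_*,1\}$.

\section{Polylogarithmic Adversarial Regret Bound of Deferred Error Feedback}
\label{sec:upper}

Write $g_t^j:=\nabla f_t^j(w_t)$, and $g_I^j:=\sum_{s\in I}g_s^j$ for an interval $I$ of steps. The first two assumptions are those of \cite{dong}, with the second needed only in expectation.

\begin{assumption}[Smoothness and strong convexity]
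\label{as:1}
Every honest loss is $L$-smooth and $\mu$-strongly convex.
\end{assumption}

\begin{assumption}[Bounded gradient at $w^*$]
\label{as:2}
For all $t\le T$, $\E\|\nabla f_t(w^*)\|^2\le\xi^2$.
\end{assumption}

\begin{assumption}[Diffusive disagreement]
\label{as:3}
For every interval $I$ of steps, $\E\,\zeta(g_I)^2\le\sigma^2|I|$.
\end{assumption}

In a \emph{shared environment}, an adversary that knows the past and $w_t$ picks a distribution $\mathcal{D}_t$, and every honest participant makes a fresh draw $f_t^j\sim\mathcal{D}_t$. Nothing ties $\mathcal{D}_{t+1}$ to $\mathcal{D}_t$. The deviations of the $g_t^j$ from their common conditional mean are then martingale differences, which yields Assumption \ref{as:3}:
\begin{itemize}
\item If their variance is at most $\sigma_0^2$, we may take $\sigma^2=\sigma_0^2$ for the quadratic spread and $\sigma^2=h\sigma_0^2$ for the maximal one. The same factor $h$ occurs in \cite[Theorem 2]{dong}.
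\item If their norm is at most $\sigma_0$, each sum $M^j$ of deviations over $I$ obeys $\Prob(\|M^j\|^2>x)\le2e^{-x/(2\sigma_0^2|I|)}$ \cite{pinelis}. A union bound gives $\sigma^2=8\sigma_0^2(1+\log 2h)$ for the maximal spread.
\end{itemize}

Momentum does not solve the problem, because a changing environment can make it resonate.

\begin{example}
\label{ex:momentum}
The momentum method of \cite{dong} sends $w_t-\eta m_t$, where $m_t=\nu g_t+(1-\nu)m_{t-1}$. For $L=\mu=1$ its constant parameters are $\eta=\Theta(1/\sqrt T)$ and $\nu=8\sqrt3\eta$. Choose $\omega\in(0,\pi)$ with $2-2\cos\omega=\eta\nu$, and put
\begin{align*}
\hat w_t=\cos\big(\omega(t-\tfrac12)\big),\qquad \hat m_t=(\hat w_t-\hat w_{t+1})/\eta .
\end{align*}
Then $\hat m_0=0$, $\hat m_t-\hat m_{t-1}=\nu\hat w_t$ and $|\hat m_t|\le\sqrt{\nu/\eta}<4$. Give every honest participant the loss $\frac12(w-\nu\hat w_t+\hat m_t)^2$. The assumptions hold with $\xi=10$ and $\sigma=0$, and every robust rule returns the common honest message. Starting from $w_1=\hat w_1$ and $m_0=0$, induction gives $w_t=\hat w_t$ and $m_t=\hat m_t$. Since $m_tw_t\ge(w_t^2-w_{t+1}^2)/(2\eta)$, comparison with the decision $0$ yields
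\begin{align*}
R_T\ge\sum_{t=1}^T\big(m_tw_t+(\tfrac12-\nu)w_t^2\big)\ge\frac T4-\mathcal{O}(\sqrt T).
\end{align*}
\end{example}

We now describe our algorithm. Let $\ell(t)$ be the largest power of two that divides $t$. Whatever the server rejects at step $s$ is resubmitted at step $p(s):=s+\ell(s)$. The steps that are due at step $t$ form the set
\begin{align*}
\mathcal{A}_t:=\{s\ge1:p(s)=t\}=\{t-1,t-2,t-4,\dots,t-\tfrac{\ell(t)}2\},
\end{align*}
which is empty for odd $t$. In \emph{deferred error feedback}, honest participant $j$ sends
\begin{align}
z_{t+1}^j=w_t-\eta_t\Big[g_t^j+\sum_{s\in\mathcal{A}_t}\big(r_s^j+\lambda_s(w_t-w_{s+1})\big)\Big], \label{eq:message}
\end{align}
and, on receiving $w_{t+1}$, records the residual
\begin{align}
r_t^j=(w_{t+1}-z_{t+1}^j)/\eta_t . \label{eq:residual}
\end{align}
Each residual thus returns together with a pull toward the decision that rejected it. The parameters are
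\begin{align}
\lambda_t&=\frac{\mu}{20}\Big(\frac{t}{\log_2(2t)}+\sqrt{t\,\ell(t)}\Big),\qquad \gamma_t=8L+\frac{\mu t}2,\nonumber\\
\frac1{\eta_t}&=\gamma_t-\sum_{s:\,s<t<p(s)}\lambda_s . \label{eq:parameters}
\end{align}
A participant computes one gradient and sends one vector per step. It stores $r_s^j-\lambda_sw_{s+1}$ for the at most $\log_2(2t)$ steps $s$ that are not yet due.

\begin{theorem}
\label{thm:upper}
Let $AGG$ be any $C$-robust rule and let $T\ge2$. Under Assumptions \ref{as:1}, \ref{as:2} and \ref{as:3}, and under any attack, the updates \eqref{eq:server}--\eqref{eq:parameters} satisfy
\begin{align}
\E R_T\le{}&4L\,\E\|w_1-w^*\|^2+\frac{4\xi^2}{\mu}\log T\nonumber\\
&+\frac{10C^2\sigma^2}{\mu}\log_2^3(2T). \label{eq:upper}
\end{align}
If Assumption \ref{as:3} holds only for intervals of length one, then \eqref{eq:upper} holds with its last term replaced by $70C^2\sigma^2T/\mu$.
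\end{theorem}

Appendix \ref{app:upper} contains the proof. The second statement covers the fully adversarial setting of \cite[Theorem 1]{dong}. The three logarithms in \eqref{eq:upper} have separate sources: time doubles $\log T$ times, the tree has $\log T$ levels, and each level receives a $1/\log T$ share of the accumulated curvature $\mu t$.

\begin{remark}[Moving attacks]
Suppose that all $n$ participants are honest, but $b$ messages are overwritten in transit, on links that may change at every step. If $S$ is the set of intact links, then $\zeta_S\le2\zeta_{\mathcal{N}}$, and $\|\bar z_S-\bar z_{\mathcal{N}}\|\le C_*\zeta_{\mathcal{N}}$ by \eqref{eq:subset} below. Hence $\|w_{t+1}-\bar z_{\mathcal{N}}\|\le(2C+C_*)\zeta_{\mathcal{N}}$. The proof uses nothing else about the rule, so Theorem \ref{thm:upper} holds with $\mathcal{N}$ and $2C+C_*$ in place of $\mathcal{H}$ and $C$.
\end{remark}

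\section{Matching Lower Bound for All Participant-Side Algorithms}
\label{sec:lower}

One might hope to remove the two extra logarithms by a better schedule, by clipping, or by giving different roles to different participants. The next theorem rules out all such attempts.

\begin{theorem}
\label{thm:lower}
Let $b\ge2$, $C\ge4C_*$ and $C_1:=\min\{C,1\}$. Suppose that $hC_1^2\ge1024$, $\xi^2\ge\sigma^2/h>0$ and $T\ge n^4$. In every sufficiently large dimension $d$, there are a $C$-robust rule and an oblivious shared environment with the following properties. Assumptions \ref{as:1}, \ref{as:2} and \ref{as:3} hold with $L=\mu$, and $\E\|w^*\|^2\le\xi^2/\mu^2$. Every participant-side algorithm admits an attack under which
\begin{align}
\E R_T\ge c\Big(\frac{\xi^2}{\mu}\log T+\frac{C_1^2\sigma^2}{\mu}\log^3T\Big), \label{eq:lower}
\end{align}
where $c>0$ is an absolute constant.
\end{theorem}

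Appendix \ref{app:lower} contains the proof. For $C\le1$, the bounds \eqref{eq:upper} and \eqref{eq:lower} agree up to an absolute constant and the initialization term, which establishes \eqref{eq:rate}. In that range, the condition $C\ge4C_*$ is within a factor of four of what any rule must satisfy. For a fixed fraction $b/n\in(0,\frac12)$, the conditions on $b$ and $h$ hold once $n$ exceeds a threshold independent of $T$. Finally, $\xi$ may be as small as $\sigma/\sqrt h$. A drift no larger than the sampling noise of the honest mean therefore already raises the regret from $\log T$ to $\log^3T$.

The construction works as follows. The environment spreads each random innovation over the \emph{preceding} steps, with weight of order $C\sigma/k$ at distance $k$. At any moment, the innovations that are still in progress are hidden in the participants' noise, because the Hilbert matrix is bounded. The attackers prevent the server from seeing them. When the innovation of step $s$ is finally revealed, its accumulated weight is of order $C\sigma\log s$, and it costs $C^2\sigma^2\log^2(s)/(\mu s)$. These costs sum to the second term of \eqref{eq:lower}.

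\begin{remark}[Scope]
The same proof covers messages of any finite dimension, a server that plays an arbitrary function of all past outputs of $AGG$, and randomized algorithms whose random bits are visible to the attackers. It has two limitations. It concerns the worst $C$-robust rule, so an algorithm tailored to a particular rule might do better. Also, the required dimension grows very quickly with $T$, so the theorem excludes better \emph{dimension-free} bounds, such as those of \cite{dong} and Theorem \ref{thm:upper}, and does not settle the rate in a fixed dimension.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

Sublinear regret under Byzantine attacks does not require a stationary environment. When the honest participants share an adversarially changing distribution, deferred error feedback attains $\mathcal{O}(\log^3T)$ adversarial regret with every robust aggregation rule, and no participant-side algorithm has a better dimension-free guarantee over this class of rules. The optimal rate in a fixed dimension remains open, as does the least local memory that permits polylogarithmic regret.

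\begin{thebibliography}{99}
\bibitem{dong} X. Dong, Z. Wu, Q. Ling, and Z. Tian, ``Byzantine-robust distributed online learning: Taming adversarial participants in an adversarial environment,'' arXiv:2307.07980, 2023.
\bibitem{hazan} E. Hazan, A. Agarwal, and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Mach. Learn.}, vol. 69, 2007.
\bibitem{wang} R. Wang, Q. Ling, H.-T. Wai, and Z. Tian, ``Byzantine-resilient decentralized online resource allocation,'' arXiv:2508.08658, 2025.
\bibitem{sahoo} S. Sahoo, A. Gokhale, and R. K. Kalaimani, ``Distributed online optimization with Byzantine adversarial agents,'' arXiv:2109.12340, 2021.
\bibitem{liu} Y. Liu, Y. Tang, and W. Mei, ``Zeroth-order algorithms for distributed online optimization against Byzantine edge attacks,'' arXiv:2511.05104, 2025.
\bibitem{karimireddy} S. P. Karimireddy, L. He, and M. Jaggi, ``Learning from history for Byzantine robust optimization,'' in \emph{ICML}, 2021.
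\bibitem{farhadkhani} S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, ``Byzantine machine learning made easy by resilient averaging of momentums,'' in \emph{ICML}, 2022.
\bibitem{allouah} Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, ``Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity,'' in \emph{AISTATS}, 2023.
\bibitem{dorfman} R. Dorfman, N. Yehya, and K. Y. Levy, ``Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers,'' arXiv:2402.02951, 2024.
\bibitem{alistarh} D. Alistarh, Z. Allen-Zhu, and J. Li, ``Byzantine stochastic gradient descent,'' in \emph{NeurIPS}, 2018.
\bibitem{kane} D. M. Kane, I. Diakonikolas, H. Xiao, and S. Liu, ``Online robust mean estimation,'' arXiv:2310.15932, 2023.
\bibitem{seide} F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu, ``1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs,'' in \emph{Interspeech}, 2014.
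\bibitem{stich} S. U. Stich, J.-B. Cordonnier, and M. Jaggi, ``Sparsified SGD with memory,'' in \emph{NeurIPS}, 2018.
\bibitem{dwork} C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, ``Differential privacy under continual observation,'' in \emph{STOC}, 2010.
\bibitem{chan} T.-H. H. Chan, E. Shi, and D. Song, ``Private and continual release of statistics,'' \emph{ACM Trans. Inf. Syst. Secur.}, vol. 14, 2011.
\bibitem{thakurta} A. Guha Thakurta and A. Smith, ``(Nearly) optimal algorithms for private online learning in full-information and bandit settings,'' in \emph{NeurIPS}, 2013.
\bibitem{shi} Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, ``Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity,'' arXiv:2503.16337, 2025.
\bibitem{ruan} B. Ruan, X. Wang, and Y.-F. Liu, ``Byzantine-robust distributed SGD: A unified analysis and tight error bounds,'' arXiv:2604.10179, 2026.
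\bibitem{kearns} M. Kearns, ``Efficient noise-tolerant learning from statistical queries,'' \emph{J. ACM}, vol. 45, 1998.
\bibitem{kwapien} S. Kwapie\'n and A. Pe{\l}czy\'nski, ``The main triangle projection in matrix spaces and its applications,'' \emph{Studia Math.}, vol. 34, 1970.
\bibitem{cdp} W.-K. Chen, N. Dafnis, and G. Paouris, ``Improved H\"older and reverse H\"older inequalities for Gaussian random vectors,'' \emph{Adv. Math.}, vol. 280, 2015; arXiv:1306.2410.
\bibitem{pinelis} I. Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol. 22, 1994.
\bibitem{hlp} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed. Cambridge Univ. Press, 1952, ch. IX.
\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

Let $\mathcal{P}_t:=\{s\ge1:s\le t<p(s)\}$ be the set of steps pending after step $t$. Let $\Lambda_t:=\sum_{s\in\mathcal{P}_t}\lambda_s$ and $I_t:=\{t-\ell(t)+1,\dots,t\}$. Note that $\mathcal{A}_t\subseteq\mathcal{P}_{t-1}$ and $\mathcal{P}_t=(\mathcal{P}_{t-1}\setminus\mathcal{A}_t)\cup\{t\}$. We use the following lemma, proved in Appendix \ref{app:lemmas}.

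\begin{lemma}
\label{lem:tree}
For all $t$, we have $\Lambda_t\le\mu t/4$ and $\eta_t>0$. Moreover, the honest mean of the residuals satisfies $\|\bar r_t\|\le C\zeta(g_{I_t})$.
\end{lemma}

Put $x_t:=w_t-w^*$, $\tilde x_s:=x_{s+1}-\bar r_s/\lambda_s$ and $\kappa_t:=\gamma_t-\Lambda_{t-1}\ge\gamma_t/2$. By \eqref{eq:parameters},
\begin{align}
\frac1{\eta_t}=\kappa_t+\sum_{s\in\mathcal{A}_t}\lambda_s=\gamma_t-\Lambda_t+\lambda_t . \label{eq:mass}
\end{align}
Define the nonnegative Lyapunov function
\begin{align*}
\Phi_t:=\frac{\gamma_t-\Lambda_t}2\|x_{t+1}\|^2+\sum_{s\in\mathcal{P}_t}\frac{\lambda_s}2\|\tilde x_s\|^2,
\end{align*}
so that $\Phi_0=4L\|x_1\|^2$. Substituting \eqref{eq:message} into \eqref{eq:residual}, averaging over $\mathcal{H}$ and using \eqref{eq:mass}, we get
\begin{align}
\bar g_t=\bar r_t+\kappa_t(x_t-x_{t+1})+\sum_{s\in\mathcal{A}_t}\lambda_s(\tilde x_s-x_{t+1}). \label{eq:identity}
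\end{align}
We take the inner product of \eqref{eq:identity} with $x_{t+1}$ and use
\begin{align*}
2\langle\bar r_t,x_{t+1}\rangle&=\lambda_t\|x_{t+1}\|^2-\lambda_t\|\tilde x_t\|^2+\|\bar r_t\|^2/\lambda_t,\\
2\langle v-x_{t+1},x_{t+1}\rangle&=\|v\|^2-\|x_{t+1}\|^2-\|v-x_{t+1}\|^2,
\end{align*}
with $v=x_t$ and $v=\tilde x_s$. By \eqref{eq:mass}, the total coefficient of $\|x_{t+1}\|^2$ is $-(\gamma_t-\Lambda_t)/2$. The coefficient of $\|x_t\|^2$ is $\kappa_t/2=(\gamma_{t-1}-\Lambda_{t-1})/2+\mu/4$. Therefore
\begin{align*}
\langle\bar g_t,x_{t+1}\rangle\le{}&\Phi_{t-1}-\Phi_t+\frac\mu4\|x_t\|^2\\
&+\frac{\|\bar r_t\|^2}{2\lambda_t}-\frac{\kappa_t}2\|x_t-x_{t+1}\|^2 .
\end{align*}
Since $\langle\bar g_t,x_t-x_{t+1}\rangle-\frac{\kappa_t}2\|x_t-x_{t+1}\|^2\le\|\bar g_t\|^2/\gamma_t$, it follows that
\begin{align}
\langle\bar g_t,x_t\rangle-\frac\mu4\|x_t\|^2\le\Phi_{t-1}-\Phi_t+\frac{\|\bar g_t\|^2}{\gamma_t}+\frac{\|\bar r_t\|^2}{2\lambda_t}. \label{eq:step}
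\end{align}

Let $g_t^*:=\nabla f_t(w^*)$. By Assumption \ref{as:1}, the Bregman divergence $f_t(w^*)-f_t(w_t)+\langle\bar g_t,x_t\rangle$ is at least $\frac\mu2\|x_t\|^2$ and at least $\frac1{2L}\|\bar g_t-g_t^*\|^2$. Averaging these two bounds gives
\begin{align*}
f_t(w_t)-f_t(w^*)\le\langle\bar g_t,x_t\rangle-\frac\mu4\|x_t\|^2-\frac{\|\bar g_t-g_t^*\|^2}{4L}.
\end{align*}
As $\gamma_t\ge8L$, we also have $\|\bar g_t\|^2/\gamma_t\le\|\bar g_t-g_t^*\|^2/(4L)+2\|g_t^*\|^2/\gamma_t$. Summing \eqref{eq:step} and applying Lemma \ref{lem:tree}, we obtain on every sample path
\begin{align*}
R_T\le4L\|x_1\|^2+\sum_{t=1}^T\frac{2\|g_t^*\|^2}{\gamma_t}+\sum_{t=1}^T\frac{C^2\zeta(g_{I_t})^2}{2\lambda_t}.
\end{align*}
Since $L\ge\mu$, the first sum has expectation at most $\frac{4\xi^2}\mu\sum_{t\le T}\frac1{16+t}\le\frac{4\xi^2}\mu\log T$. For the second sum, write $t=2^ik$ with $k$ odd, so that $|I_t|=\ell(t)=2^i$.

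\textbf{Case 1: Assumption \ref{as:3} for all intervals.} Keeping the first term of $\lambda_t$, we bound the expectation by $10C^2\sigma^2/\mu$ times
\begin{align*}
\log_2(2T)\sum_{t\le T}\frac{\ell(t)}t\le\log_2(2T)\sum_{2^i\le T}\sum_{k\le T}\frac1k\le\log_2^3(2T).
\end{align*}

\textbf{Case 2: Assumption \ref{as:3} for single steps.} Minkowski's inequality gives $\E\zeta(g_{I_t})^2\le\sigma^2\ell(t)^2$. Keeping the second term of $\lambda_t$, we bound the expectation by $10C^2\sigma^2/\mu$ times
\begin{align*}
\sum_{t\le T}\frac{\ell(t)^{3/2}}{\sqrt t}\le\sum_{2^i\le T}2^i\sum_{k\le T/2^i}\frac1{\sqrt k}\le\sum_{2^i\le T}2\sqrt{2^iT}\le7T .
\end{align*}
This proves both statements. \qed

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

We need two lemmas, proved in Appendix \ref{app:lemmas}. The first provides the rule, which is a variant of minimum-diameter averaging (see \cite{farhadkhani}). Let $S^\circ$ be a set of $h$ messages with the least spread, with ties broken in a fixed way. Let $AGG^\circ$ project the mean of all $n$ messages onto the ball with center $\bar z_{S^\circ}$ and radius $\frac C2\zeta_{S^\circ}(z)$.

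\begin{lemma}
\label{lem:rule}
If $C\ge4C_*$, then $AGG^\circ$ is $C$-robust. If $b\ge2$, the Byzantine participants can make it output any point within distance $\frac C2\zeta(z)$ of the honest mean $\bar z$.
\end{lemma}

The second lemma is the main step. If the participants' data are weakly correlated Gaussians, then a list of bounded size, prepared without seeing the data, nearly always contains such a point.

\begin{lemma}[Dimension-free quantization]
\label{lem:net}
Let $h\ge K\ge3$ be integers and let $\varepsilon>0$. There is a number $M(\varepsilon,h,K)$ with the following property. Let $X\sim\mathsf{N}(0,\Sigma)$ and $Z^1,\dots,Z^h\sim\mathsf{N}(0,I)$ be independent vectors in $\R^N$, where $\Sigma\preceq\frac1{2K}I$. Let $z^j=\phi_j(X+Z^j)$ for arbitrary measurable maps $\phi_j:\R^N\to\R^d$. Then there is a random set $\mathcal{W}\subset\R^d$ of at most $M(\varepsilon,h,K)$ points, independent of $(X,Z^1,\dots,Z^h)$, such that
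\begin{align*}
\Prob\big(\dist(\bar z,\mathcal{W})>16\,\zeta(z)/\sqrt K\big)\le\varepsilon .
\end{align*}
\end{lemma}

We also use two classical inequalities \cite{hlp}. Hilbert's inequality says that the matrix $(1/(i+k))_{i\ge0,k\ge1}$ has operator norm $\pi$. Hardy's inequality says that $\sum_{s\ge1}(\frac1s\sum_{k=0}^{s-1}a_k)^2\le4\sum_{k\ge0}a_k^2$.

\textbf{Step 1: The environment.} Let $K:=\lceil1024/C_1^2\rceil$, so that $K\le h$ and $16/\sqrt K\le C/2$. Set
\begin{gather*}
a:=\frac{\sigma}{7\sqrt K},\qquad a_0:=\frac\xi4,\qquad a_k:=\frac a{k+h}\quad(k\ge1),\\
A_s:=\sum_{k=0}^{s-1}a_k,\qquad\beta_s:=\frac{A_s}s .
\end{gather*}
Draw independent innovations $\iota_s\sim\mathsf{N}(0,I_d/d)$ and noises $\epsilon_t^j\sim\mathsf{N}(0,\frac{\sigma^2}{2d}I_d)$. Define
\begin{gather*}
\theta_t:=\sum_{s<t}\beta_s\iota_s+\sum_{s=t}^Ta_{s-t}\iota_s,\qquad y_t^j:=\theta_t+\epsilon_t^j,\\
f_t^j(w):=\frac1{2\mu}\|\mu w-y_t^j\|^2 .
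\end{gather*}
This environment is shared and oblivious, and Assumption \ref{as:1} holds with $L=\mu$.

Since $(T-s)\beta_s+A_s=T\beta_s$, the time average of the $\theta_t$ is $\theta^*:=\sum_{s\le T}\beta_s\iota_s$. Hence $\mu w^*=\theta^*+\frac1T\sum_t\bar\epsilon_t$, and
\begin{align}
\theta_t-\theta^*=\sum_{s=t}^T(a_{s-t}-\beta_s)\iota_s . \label{eq:centered}
\end{align}
We have $\sum_ka_k^2\le\xi^2/16+a^2/h\le\xi^2/10$, and so $\sum_s\beta_s^2\le4\xi^2/10$ by Hardy's inequality. As $\nabla f_t(w^*)=\mu w^*-\bar y_t$ and the coefficients $a_k,\beta_s$ are nonnegative,
\begin{align*}
\E\|\nabla f_t(w^*)\|^2\le\sum_ka_k^2+\sum_s\beta_s^2+\frac{\sigma^2}{2h}\le\xi^2 .
\end{align*}
This is Assumption \ref{as:2}. The same estimates give $\mu^2\E\|w^*\|^2\le\xi^2$.

Finally, $g_I^j-\bar g_I=-\sum_{s\in I}(\epsilon_s^j-\bar\epsilon_s)$. Its squared norm is at most $\sigma^2|I|/2$ times a $\chi_d^2/d$ variable. Such a variable has mean $1$ and variance $2/d$, so the maximum of $h$ of them has mean at most $1+\sqrt{2h/d}$. Thus Assumption \ref{as:3} holds for both spreads when $d\ge2h$.

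\textbf{Step 2: The attack.} Fix an algorithm and $\varepsilon\in(0,\frac13)$. We construct sets $\mathcal{W}_t$ that depend only on $\iota_1,\dots,\iota_{t-1}$ and on auxiliary randomness of the attackers. Their sizes will be bounded by numbers $M_t$ that depend only on $\varepsilon,h,K,T$. Start with $\mathcal{W}_1=\{w_1\}$ and $M_1=1$.

Given $\mathcal{W}_1,\dots,\mathcal{W}_t$, condition on $\iota_1,\dots,\iota_t$ and on the auxiliary randomness used so far. We do not condition on the realized decisions. The data $(y_r^j)_{r\le t}$ of participant $j$ then equal a fixed vector plus $\frac{\sigma}{\sqrt{2d}}(X+Z^j)$, where the $Z^j$ are independent standard Gaussians, independent of $X$, and
\begin{align*}
X_r=\frac{\sqrt{2d}}\sigma\sum_{s>t}a_{s-r}\iota_s\qquad(r\le t).
\end{align*}
With $r=t-i$ and $s=t+k$, we have $0\le a_{s-r}\le a/(i+k)$. By Hilbert's inequality, the covariance of $X$ has norm at most $2\pi^2a^2/\sigma^2\le1/(2K)$.

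For each history in $\mathcal{W}_1\times\dots\times\mathcal{W}_t$, consider the messages that the honest participants would send at step $t$, given their actual data and that history of broadcasts. Apply Lemma \ref{lem:net} to these messages, with failure probability $\varepsilon/(TM_1\cdots M_t)$. Let $\mathcal{W}_{t+1}$ be the union of the resulting sets over all histories. Its size has a bound $M_{t+1}$ of the required kind. The sets of Lemma \ref{lem:net} are built from auxiliary samples and eigenvectors, so they can be chosen measurably in the conditioning variables.

At step $t$, the attackers use Lemma \ref{lem:rule} to steer the output to a point of $\mathcal{W}_{t+1}$ within $\frac C2\zeta(z_{t+1})$ of $\bar z_{t+1}$. If there is no such point, they steer it to $\bar z_{t+1}$. By a union bound, with probability at least $1-\varepsilon$ no application of Lemma \ref{lem:net} fails. On this event, induction gives $w_t\in\mathcal{W}_t$ for all $t\le T$.

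\textbf{Step 3: The regret.} Comparison with the decision $\theta^*/\mu$ gives
\begin{align}
2\mu R_T\ge\sum_{t=1}^T\big(\|\bar y_t-\mu w_t\|^2-\|\bar y_t-\theta^*\|^2\big). \label{eq:compare}
\end{align}
Given $\iota_1,\dots,\iota_{t-1}$ and $\mathcal{W}_t$, the vector $\bar y_t$ is Gaussian with covariance $v_tI_d/d$, where
\begin{align*}
v_t:=\sum_{s=t}^Ta_{s-t}^2+\frac{\sigma^2}{2h}.
\end{align*}
Among balls of a given radius, the one centered at the mean has the largest probability. By Chebyshev's inequality, every ball of squared radius $(1-\varepsilon)v_t$ therefore has probability at most $2/(d\varepsilon^2)$. Take $d\ge2\max_{t\le T}M_t/\varepsilon^3$. A union bound over $\mathcal{W}_t$ and Step 2 show that $\|\bar y_t-\mu w_t\|^2\ge(1-\varepsilon)v_t$ with probability at least $1-2\varepsilon$. Hence $\E\|\bar y_t-\mu w_t\|^2\ge(1-3\varepsilon)v_t$.

On the other hand, \eqref{eq:centered} gives
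\begin{align*}
\sum_{t=1}^T\big(v_t-\E\|\bar y_t-\theta^*\|^2\big)&=\sum_{s=1}^T\sum_{t=1}^s(2a_{s-t}\beta_s-\beta_s^2)\\
&=\sum_{s=1}^T\frac{A_s^2}s .
\end{align*}
Choose $\varepsilon$, independently of $d$ and of the algorithm, so that $3\varepsilon\sum_tv_t$ is at most half of the last sum. Then \eqref{eq:compare} yields $\E R_T\ge\frac1{4\mu}\sum_{s\le T}A_s^2/s$.

Now $A_s\ge a_0+a\log\frac{s+h}{1+h}$. For $s\ge\sqrt T$ the logarithm is at least $\frac14\log T$, because $1+h\le n\le T^{1/4}$. Also $\sum_{\sqrt T\le s\le T}1/s\ge\frac14\log T$. Consequently
\begin{align*}
\E R_T\ge\frac1{4\mu}\Big(\frac{\xi^2}{16}\log T+\frac{a^2}{64}\log^3T\Big).
\end{align*}
Since $K\le1025/C_1^2$, this is \eqref{eq:lower}. \qed

\section{Proofs of Supporting Lemmas}
\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:tree}}

A step $s\in\mathcal{P}_t$ is a multiple of $\ell(s)$ in $(t-\ell(s),t]$, so it is determined by $\ell(s)$. In particular $|\mathcal{P}_t|\le\log_2(2t)$. The sequence $s/\log_2(2s)$ is nondecreasing on the positive integers. Hence
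\begin{align*}
\Lambda_t\le\frac\mu{20}\Big(t+\sum_{2^i\le t}\sqrt{2^it}\Big)\le\frac{\mu t}{20}\Big(1+\frac1{1-2^{-1/2}}\Big)\le\frac{\mu t}4,
\end{align*}
and $1/\eta_t\ge\gamma_t-\Lambda_t>0$.

By \eqref{eq:message} and \eqref{eq:residual}, the vector $r_t^j-g_t^j-\sum_{s\in\mathcal{A}_t}r_s^j$ is the same for all $j\in\mathcal{H}$. The interval $I_t$ is the disjoint union of $\{t\}$ and the intervals $I_s$ with $s\in\mathcal{A}_t$. By induction, $r_t^j-g_{I_t}^j$ does not depend on $j$, so $\zeta(r_t)=\zeta(g_{I_t})$. Definition \ref{def:robust} now gives
\begin{align*}
\|\bar r_t\|=\frac{\|w_{t+1}-\bar z_{t+1}\|}{\eta_t}\le\frac{C\zeta(z_{t+1})}{\eta_t}=C\zeta(r_t),
\end{align*}
as claimed. \qed

\subsection{Proof of Lemma \ref{lem:rule}}

Let $J$ be a nonempty subset of $S$, and let $\rho:=|S\setminus J|/|J|$. Then
\begin{align}
\|\bar z_J-\bar z_S\|\le\begin{cases}\rho\,\zeta_S(z)&\text{(maximal spread)},\\ \sqrt\rho\,\zeta_S(z)&\text{(quadratic spread)}.\end{cases} \label{eq:subset}
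\end{align}
Indeed, for $J\ne S$ we have $\bar z_J-\bar z_S=-\rho(\bar z_{S\setminus J}-\bar z_S)$. This gives the first bound. It also shows that the variance between the groups $J$ and $S\setminus J$ equals $\|\bar z_J-\bar z_S\|^2/\rho$, which gives the second.

For $|S|=h$, apply \eqref{eq:subset} to $J=S\cap S^\circ$ inside both $S$ and $S^\circ$. Here $\rho\le b/(n-2b)$ and $\zeta_{S^\circ}\le\zeta_S$. Thus $\|AGG^\circ(z)-\bar z_S\|\le(\frac C2+2C_*)\zeta_S\le C\zeta_S$.

To force an output $w$ with $\|w-\bar z\|\le\frac C2\zeta(z)$, put $v:=(nw-h\bar z)/b$. One attacker sends $v+(b-1)u$ and the others send $v-u$, so the mean of all messages is $w$. Every set of $h$ messages other than $\mathcal{H}$ contains an honest and a Byzantine message, so its spread tends to infinity with $\|u\|$. For large $\|u\|$ we get $S^\circ=\mathcal{H}$, and the output is $w$. \qed

\subsection{Proof of Lemma \ref{lem:net}}

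We use the following case of \cite[Theorem 1(ii)]{cdp}, in which all exponents equal $\frac12$. If $Z_1,\dots,Z_K\sim\mathsf{N}(0,I)$ are jointly Gaussian with joint covariance at least $\frac12I$, then for all measurable sets $E_i$,
\begin{align}
\Prob(Z_i\in E_i\text{ for all }i)\ge\prod_{i=1}^K\Prob(Z_i\in E_i)^2 . \label{eq:reverse}
\end{align}
The next lemma compares the message of one participant with any vector $V$ that is computed without that participant's noise.

\begin{lemma}
\label{lem:replica}
Let $X$ be as in Lemma \ref{lem:net}, let $V$ be a random vector in $\R^d$, and let $Z\sim\mathsf{N}(0,I)$ be independent of $(X,V)$. Put $Y=X+Z$. Let $\phi:\R^N\to\R^d$ be measurable and let $k\ge1$ be an integer.

(a) Let $\mathcal{R}$ consist of $k$ independent copies of $\phi(Y)$, independent of $(X,V,Z)$. Except with probability $(2/k)^{1/(2K)}$,
\begin{align*}
\dist(\phi(Y),\mathcal{R})\le2\|\phi(Y)-V\| .
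\end{align*}

(b) There is a subspace $U$ of dimension at most $k$, determined by the law of $\phi(Y)$, with the following property. For any fixed orthogonal projection $Q$ with $QU=\{0\}$, except with probability $(K/\sqrt k)^{1/(2K)}$,
\begin{align*}
\langle Q\phi(Y),V\rangle\le\sqrt{2/K}\,\|\phi(Y)\|\,\|V\| .
\end{align*}
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_K\sim\mathsf{N}(0,I)$ be jointly Gaussian and independent of $(X,V,\mathcal{R})$, with $\operatorname{Cov}(Z_i,Z_{i'})=-\Sigma$ for $i\ne i'$. Their joint covariance is at least $(1-(K-1)\|\Sigma\|)I\succeq\frac12I$, so they exist. The vectors $Y_i:=X+Z_i$ are jointly Gaussian and uncorrelated, and hence are \emph{mutually independent} copies of $Y$. Applying \eqref{eq:reverse} conditionally on $(X,V)$ and then Jensen's inequality, we get for every measurable set $E$
\begin{align}
\Prob\big((Y_i,V)\in E\text{ for all }i\big)\ge\Prob\big((Y,V)\in E\big)^{2K}. \label{eq:replica}
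\end{align}

(a) Let $P$ be the failure probability given $\mathcal{R}$. By \eqref{eq:replica}, the inequality fails for both $Y_1$ and $Y_2$ with conditional probability at least $P^{2K}$. In that case, let $i\in\{1,2\}$ maximize $\|\phi(Y_i)-V\|$. Then
\begin{align*}
\|\phi(Y_1)-\phi(Y_2)\|\le2\|\phi(Y_i)-V\|<\dist(\phi(Y_i),\mathcal{R}).
\end{align*}
So the other copy is the strict nearest neighbor of $\phi(Y_i)$ among $k+1$ i.i.d.\ points that are independent of $Y_i$. For each $i$ this has probability at most $1/(k+1)$. Hence $(\E P)^{2K}\le\E P^{2K}\le2/k$.

(b) Let $u:=\phi(Y)/\|\phi(Y)\|$, with $u:=0$ if $\phi(Y)=0$, and define $u_i$ from $Y_i$ in the same way. The matrix $\Gamma:=\E uu^\top$ has trace at most one. Let $U$ be spanned by its $\min\{k,d\}$ leading eigenvectors. Then $\|Q\Gamma Q\|\le1/k$, so for $i\ne i'$,
\begin{align*}
\E\langle Qu_i,Qu_{i'}\rangle^2=\operatorname{tr}\big((Q\Gamma Q)^2\big)\le1/k .
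\end{align*}
If the inequality fails for every $Y_i$, then $V\ne0$ and $\|\sum_iQu_i\|^2>2K$. This forces $\sum_{i\ne i'}|\langle Qu_i,Qu_{i'}\rangle|>K$, which has probability at most $K/\sqrt k$ by Markov's inequality. Now apply \eqref{eq:replica}.
\end{proof}

We now prove Lemma \ref{lem:net}. It suffices to treat the quadratic spread, which is the smaller one. Below, ``bounded'' means bounded by a function of $\varepsilon,h,K$. Each use of Lemma \ref{lem:replica} takes $k$ large enough for the stated failure probability. We quantize a center, a direction and a length in turn.

\textbf{Step 1: Center.} Apply Lemma \ref{lem:replica}(a) to each $\phi_j$, with $V$ the mean of the other $h-1$ messages. Then $\|z^j-V\|=\frac h{h-1}\|z^j-\bar z\|\le\frac32\|z^j-\bar z\|$. Let $\mathcal{R}$ be the union of the $h$ samples, a set of bounded size. Some $j$ has $\|z^j-\bar z\|\le\zeta(z)$. So, except with probability $\varepsilon/2$, some $o\in\mathcal{R}$ has $\|o-\bar z\|\le4\zeta(z)$, and then
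\begin{align*}
B_o^2:=\frac1h\sum_j\|z^j-o\|^2=\zeta(z)^2+\|o-\bar z\|^2\le17\zeta(z)^2 .
\end{align*}
Condition on $\mathcal{R}$ and put $\varepsilon':=\varepsilon/(4|\mathcal{R}|)$. For each fixed $o\in\mathcal{R}$ we will build a set $\mathcal{W}_o$ of bounded size such that, except with probability $2\varepsilon'$,
\begin{align}
\dist(\bar z,\mathcal{W}_o)\le(2\sqrt2+1)B_o/\sqrt K . \label{eq:goal}
\end{align}
The union of these sets proves the lemma, since $(2\sqrt2+1)\sqrt{17}<16$. After a translation we may take $o=0$, and we write $B:=B_0$.

\textbf{Step 2: Direction.} Let $U$ be the sum of the $h$ subspaces that Lemma \ref{lem:replica}(b) assigns to the $\phi_j$. Its dimension is bounded. Let $Q$ project onto $U^\perp$, and apply Lemma \ref{lem:replica}(b) with $V=Q(\bar z-z^j/h)$, which does not involve $Z^j$. Except with probability $\varepsilon'$, every $j$ satisfies
\begin{align*}
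\langle Qz^j,Q\bar z\rangle\le\frac{\|z^j\|^2}h+\sqrt{\frac2K}\,\|z^j\|\Big(\|Q\bar z\|+\frac{\|z^j\|}h\Big).
\end{align*}
Averaging over $j$ gives $\|Q\bar z\|^2\le2B^2/h+\sqrt{2/K}\,B\|Q\bar z\|$. Since $h\ge K$,
\begin{align}
\|Q\bar z\|\le2\sqrt{2/K}\,B . \label{eq:direction}
\end{align}

\textbf{Step 3: Length.} For each ordered pair $j\ne i$, apply Lemma \ref{lem:replica}(a) to the real function $\log\|\phi_j\|$ with $V=\log\|z^i\|$, using the convention $\log0:=0$. Except with probability $\varepsilon'$, none of these applications fails. Let $\mathcal{S}$ be the set of exponentials of all the sampled values. Let $\mathcal{G}$ be an $h^{-3}$-net of bounded size for the ball of radius $h^2$ in $U$. Define
\begin{align*}
\mathcal{W}_0:=\{0\}\cup\{sg:s\in\mathcal{S},\ g\in\mathcal{G}\}.
\end{align*}

Let $j$ maximize $\|z^j\|$, and put $\rho:=\|z^j\|\le\sqrt hB$. If all other messages have norm at most $\rho/h$, then $\|\bar z\|\le2\rho/h\le2B/\sqrt K$, and the point $0$ gives \eqref{eq:goal}.

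Otherwise some $i\ne j$ has $\rho/h<\|z^i\|\le\rho$. Then some $s\in\mathcal{S}$ satisfies $|\log(s/\rho)|\le2\log h$. As $\|(I-Q)\bar z\|\le\rho\le h^2s$, there is $g\in\mathcal{G}$ with
\begin{align*}
\|(I-Q)\bar z-sg\|\le s/h^3\le\rho/h\le B/\sqrt K .
\end{align*}
Together with \eqref{eq:direction}, this gives \eqref{eq:goal} and completes the proof. \qed

\end{document}
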